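# The Finite-Sample Limits of Causal Discovery Under the Sparse Mechanism Shift Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from heterogeneous environments can reveal causal directions that i.i.d. data cannot. Perry, von Kügelgen and Schölkopf proved that if causal mechanisms shift sparsely and independently, the whole graph is recovered as the number of environments grows. Their guarantee takes the distribution of every environment as known. We determine how far it extends when each environment supplies only $m$ samples.

Let each mechanism shift with small probability $\rho$, and let $\varepsilon$ be the size of a typical change. For $m\lesssim\rho^{1/4}/\varepsilon$, we construct two faithful models with independent sparse shifts and opposite causal directions whose data have exactly the same law, for every number of environments. This threshold is sharp up to a constant factor. It lies far below the $1/\varepsilon^2$ samples needed to detect a single change of size $\varepsilon$. Above the threshold, we determine the minimax number of environments up to constants in the prefactor and the exponent. It is attained by the *Co-Shift Score* (CSS), which measures how often two adjacent conditionals change together.

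## 1 Introduction

A single observational distribution generally determines a causal graph only up to Markov equivalence. Distribution shifts can break this tie. According to the *sparse mechanism shift hypothesis* [2], environments differ in only a few causal conditionals. An incorrect factorization spreads each such change over several factors, so the true graph is the one in which the least changes.

Perry et al. [1] turned this idea into a theorem. Their Mechanism Shift Score (MSS) counts changing conditionals over pairs of environments. If each mechanism shifts with small probability $\rho$, then $O(\rho^{-1}\log|\mathcal G_{\rm MEC}|)$ environments single out the true graph in its equivalence class $\mathcal G_{\rm MEC}$ [1, Thm. 5.3 and Cor. 5.4]. The theorem assumes an oracle that decides whether a conditional has changed.

Without the oracle there are two resources: the number $n$ of environments and the number $m$ of samples in each. The simulations in [1] improve with $n$ at fixed $m$. Under a different faithfulness condition, even $m=2$ identifies the graph [9]. This suggests that more environments can always make up for small ones. We show that they cannot, and we find the rate of exchange where they can.

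**Overview and contributions.** We fix the setting (§2), review earlier work (§3), and prove lower bounds (§4) and matching upper bounds (§5). For $d$ variables, in-degree $O(\log d)$, small $\rho$ and $\varepsilon$, and $m\ge4$, the minimax number $n^*$ of environments is as follows.

| Samples per environment | $n^*/\log d$, up to constants |
|---|---|
| $m\lesssim\rho^{1/4}/\varepsilon$ | $\infty$ |
| $\rho^{1/4}/\varepsilon\lesssim m\lesssim\sqrt\rho/\varepsilon^2$ | $\rho^{-4}\exp\big(\Theta(\sqrt\rho/(m\varepsilon^2))\big)$ |
| $\sqrt\rho/\varepsilon^2\lesssim m\lesssim1/\varepsilon^2$ | $1/(\rho^2m^4\varepsilon^8)$ |
| $m\gtrsim1/\varepsilon^2$ | $\rho^{-1}+\rho^{-2}\exp(-\Theta(m\varepsilon^2))$ |

- We show that no method extends the consistency result of [1] to fixed $m$, even for two variables (Cor. 4.4).
- We prove the lower bounds in the table (Thm. 4.6). They persist when all mechanisms are uniformly positive (Prop. 4.7).
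- We attain them on arbitrary DAGs with the CSS, which does not need the baseline distribution (Thm. 5.4).
- We trace the first two regimes to large shifts masking small ones. Both regimes disappear when large shifts are excluded (Cor. 5.5).

## 2 Problem setting and notation

Throughout, $c$ and $C$ are positive absolute constants whose values may vary.

**Causal terminology.** The variables $X_1,\dots,X_d$ have finite ranges and causal DAG $G^*$. We write $\mathrm{PA}_j^G$ for the parents of $X_j$ in a DAG $G$. As in [1], the Markov equivalence class $\mathcal G_{\rm MEC}$ of $G^*$ is given, and the task is to find $G^*$ in it.

**Multi-environment data.** We use the probabilistic form of sparsity from [1, §5], with fully independent mechanisms.

**Assumption 2.1 (Sparse independent shifts).** Each $X_j$ has a baseline mechanism $P(X_j\mid\mathrm{PA}_j^{G^*})$. An environment is generated by treating each $j$ independently. With probability $1-\rho$ the baseline is kept. With probability $\rho$ it is replaced by a different mechanism, drawn from an unknown law that may depend on $j$. We observe $m$ i.i.d. samples from each of $n$ independent environments.

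Consider two independent environments with distributions $P,P'$ and sets of shifted mechanisms $\mathcal I,\mathcal I'$. We measure the change in the conditional of $X_j$ given a set $\mathbf Z$ by

$$
\Delta_{j,\mathbf Z}=\Big(\sum_{x,z}r(x,z)^2\Big)^{1/2},\qquad r(x,z)=P(x,z)P'(z)-P(z)P'(x,z).
$$

Thus $r(x,z)=P(z)P'(z)\,[P(x\mid z)-P'(x\mid z)]$ wherever both conditionals are defined. We write $\Delta_j^G$ when $\mathbf Z=\mathrm{PA}_j^G$. The *augmented DAG* of the pair adds to $G^*$ a node $E$ that points to every variable whose mechanism differs between the two environments.

**Assumption 2.2 (Faithfulness, as used in [1, Lemma 4.3]).** Almost surely, each environment is faithful to $G^*$, and $\Delta_{j,\mathbf Z}>0$ whenever $X_j$ is d-connected to $E$ given $\mathbf Z$ in the augmented DAG.

**Effect size.** Suppose $G\in\mathcal G_{\rm MEC}$ reverses the edge $X_i\to X_j$ of $G^*$. Let $A_{ij}$ be the event $\mathcal I\cap\{i,j\}\ne\mathcal I'\cap\{i,j\}$. On this event the augmented DAG contains $E\to X_i\to X_j$ or $E\to X_j\leftarrow X_i$. Since $X_j\in\mathrm{PA}_i^G$ and $X_i\notin\mathrm{PA}_j^G$, faithfulness makes both $\Delta_i^G$ and $\Delta_j^G$ positive.

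**Definition 2.3 (Effect size).** A model has *effect size at least $\varepsilon$* if, for all such $G,i,j$,

$$
\Pr\big[\min(\Delta_i^G,\Delta_j^G)\ge\varepsilon\ \big|\ A_{ij}\big]\ge\tfrac14 .
$$

Every model satisfying Asms. 2.1 and 2.2 has a positive effect size. So $\varepsilon$ only grades these models by difficulty.

**Definition 2.4 (Minimax number of environments).** Let $\mathfrak M$ be the class of models on $d\ge2$ variables that satisfy Asms. 2.1 and 2.2, have in-degree at most $D\ge1$, and have effect size at least $\varepsilon$. Then $n^*$ is the least $n$ for which some estimator returns $G^*$ with probability at least $9/10$ on every model in $\mathfrak M$. If there is no such $n$, then $n^*=\infty$. Estimators may be randomized and may use $\rho$ and $\varepsilon$.

We write $s=m\varepsilon^2$.

## 3 Related work on learning from many small environments

Identifiability from distribution shifts is mostly studied with the distribution of each environment known [1, 3–6]. Classical impossibility results for finite samples rely on arbitrarily weak effects [12] or on continuous conditioning variables [13]. Our examples have a fixed effect size and eight values per variable. Schur et al. [14] consider many experiments with few repetitions, but estimate causal effects rather than edge directions.

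Guo et al. [9] identify the DAG from two samples per environment, and Reizinger et al. [10] relax the variability this requires. The guarantee of [9] assumes that the joint law of several samples is faithful to an unrolled graph. Cor. 4.4 shows that the assumptions of [1] do not imply this, however many samples are unrolled. Dirichlet priors give independent mechanisms in both directions [11], but there every conditional always changes, so the oracle MSS fails as well. In our examples it succeeds.

The closest technical work is on learning populations of coin biases. Tian et al. [15] and Vinayak et al. [16] show that $m$ tosses of each of $n$ coins determine the law of the biases to Wasserstein accuracy $1/m$ or $1/\sqrt{m\log n}$, depending on the regime. Our scales $1/\varepsilon$ and $\exp(1/s)$ have the same origin. We borrow moment matching and unbiased estimation of Chebyshev polynomials from this literature [15–18]. Its lower bounds do not give causal ones, because our two latent laws must be sparse, faithful, and independent across the mechanisms of *opposite* graphs. That construction and the dependence on $\rho$ are new here.

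The idea that jointly shifting conditionals expose a wrong model appears in [3, 4], and in [7, 8] for confounding and selection. Simultaneous sparse signals are studied in [19, 20], and latent covariance in mixtures in [21]. The CSS is a version of this idea that works when individual shifts cannot be detected.

## 4 Masking sparse mechanism changes

In this section $\rho\le1/2$, $\varepsilon\le2^{-10}$ and $u=128\varepsilon$. Let $\delta_0$ be the point mass at $0$, and let $U_a$ be the uniform law on $[-2a,-a]\cup[a,2a]$.

**Bivariate case.** Take four independent coins $W_{ij}\in\{\pm1\}$ with means $\theta_{ij}$, where $i,j\in\{1,2\}$, and an independent fair sign $S$. Set

$$
X_1=(W_{11},\,W_{12},\,S),\qquad X_2=(W_{11},\,W_{21},\,SW_{22}).
$$

The sign $SW_{22}$ is also fair and independent of the coins. Hence the *rows* of the matrix $\theta$ parametrize $P(X_1)$ and $P(X_2\mid X_1)$, while its *columns* parametrize $P(X_2)$ and $P(X_1\mid X_2)$.

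Call a law $\mu$ on $[-\frac14,\frac14]^2$ *admissible* if

$$
\mu=(1-\rho)\,\delta_0\otimes\delta_0+\rho\nu,
$$

where $\nu$ is a probability law with a density, under which both coordinates have magnitude at least $u$ with probability at least $1/2$. The model $\mathcal M_\to(\mu)$ has graph $X_1\to X_2$, and each environment draws the two rows independently from $\mu$. The model $\mathcal M_\leftarrow(\mu)$ has graph $X_2\to X_1$ and draws the two columns instead. Both have baseline $\theta=0$.

**Lemma 4.1.** If $\mu$ is admissible, both models satisfy Asms. 2.1 and 2.2 and have effect size at least $\varepsilon$.

All proofs that are omitted or sketched are given in full in Appx. A.

We will choose $\mu$ so that the two entries of a row *look* independent, although they always shift together. For a signed measure $\xi$ on $[-1,1]^k$, let $Q_\xi$ be the $\xi$-mixture of the laws of $m$ tosses of each of $k$ coins. Let $\|\xi\|$ be the $L^2$ norm of the density of $Q_\xi$ with respect to the uniform law. Expanding this density in products of the signs gives

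$$
\|\xi\|^2=\sum_{0\le i_1,\dots,i_k\le m}\binom m{i_1}\cdots\binom m{i_k}\Big(\int\theta_1^{i_1}\cdots\theta_k^{i_k}\,d\xi\Big)^2. \tag{4.1}
$$

In particular, $\|\xi\otimes\xi'\|=\|\xi\|\,\|\xi'\|$.

For intuition, take $m=3$ and $\rho=0.28^2$. Let a shifted row have magnitudes $(0.7,0.1)$ or $(0.1,0.7)$ with equal probability, and independent fair signs. Odd moments vanish, and

$$
\mathbb E\,\theta_1^2\theta_2^2=0.0049\rho=(\rho/4)^2=\mathbb E\,\theta_1^2\;\mathbb E\,\theta_2^2 .
$$

So three samples cannot tell rows from columns. This law is not admissible. To get an admissible one for large $m$, we imitate a small shift by a very small signed mass of larger shifts.

**Lemma 4.2.** Let $K\ge1$ be an integer and $0<a\le u\le R/(14K)$. There is a signed measure $\sigma_a$ with a density on $\Omega=\{u\le|t|\le R\}$ and total variation at most $\kappa_a=200(Ka/R)^2$ such that

$$
\tau_a=U_a-\delta_0-\sigma_a
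$$

has vanishing moments of orders $0,\dots,K$.

**Proposition 4.3 (Large shifts mask small ones).** Let $c_1=2^{-32}$, and let $K$ be an integer with $1\le K\le\min(m,\,c_1\sqrt\rho/s)$. There are an admissible $\mu$ and a law $\lambda$ on $[-\frac14,\frac14]$ with $\lambda(\{0\})\ge\frac12$ such that

$$
\|\mu-\lambda\otimes\lambda\|^2\le\rho^4e^{-K}.
$$

If $K=m$, the left side is zero.

*Proof sketch.* Joint shifts of size $u$ have probability of order $\rho$. By Lemma 4.2, their contribution to the mixed moments is that of a signed measure of mass $O(\rho\kappa_u^2)$ on larger shifts. Under a product law, large shifts coincide by chance with probability of order $\rho^2$. If $\kappa_u\lesssim\sqrt\rho$, we can subtract the signed measure from these coincidences and still have a probability law. ∎

**Corollary 4.4 (Bivariate non-identifiability).** If $m\le\sqrt{c_1}\,\rho^{1/4}/\varepsilon$, there is an admissible $\mu$ for which $\mathcal M_\to(\mu)$ and $\mathcal M_\leftarrow(\mu)$ generate identically distributed data for every $n$.

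*Proof.* Take $K=m$ in Prop. 4.3. In both models, the coin tosses of one environment have law $Q_\lambda^{\otimes4}$. ∎

By contrast, the oracle MSS finds the direction as soon as two environments differ in exactly one mechanism [1, Cor. 4.2 and Prop. 5.1]. This takes $O(1/\rho)$ environments.

**Multivariate case.** Independent copies of the bivariate model give the dependence on $d$.

**Lemma 4.5.** Let $\mu$ be admissible, and let $\lambda$ be a law on $[-\frac14,\frac14]$ with $\lambda(\{0\})\ge\frac12$. Then

$$
n^*\ge\frac{\log d}{256\,\min(\rho,\ \|\mu-\lambda\otimes\lambda\|^2)} .
$$

**Theorem 4.6 (Lower bound).** If $m\le c\rho^{1/4}/\varepsilon$, then $n^*=\infty$. For every $m$,

$$
n^*\ge c\log d\left[\frac1\rho+\frac1{\rho^2s^4}\exp\Big(\frac{c\sqrt\rho}s-Cs\Big)\right].
$$

*Proof.* First take

$$
\mu_0=(1-\rho)\,\delta_0\otimes\delta_0+\rho\,U_u\otimes U_u,\qquad\lambda_0=(1-\rho)\delta_0+\rho U_u .
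$$

Then $\mu_0-\lambda_0\otimes\lambda_0=\rho(1-\rho)(U_u-\delta_0)^{\otimes2}$. With $y=4mu^2=2^{16}s$, equation (4.1) gives $\|U_u-\delta_0\|^2\le\sum_{i\ge2}y^i/i!\le y^2e^y$. Lemma 4.5 yields

$$
n^*\ge c\log d\,\big[\rho^{-1}+\rho^{-2}s^{-4}e^{-Cs}\big]. \tag{4.2}
$$

Put $L=\sqrt\rho/s$. There are three cases.

(i) If $c_1L<1$, then (4.2) already gives the claim.

(ii) If $c_1L\ge m$, that is, $m\le\sqrt{c_1}\rho^{1/4}/\varepsilon$, then Prop. 4.3 with $K=m$ and Lemma 4.5 give $n^*=\infty$.

(iii) Otherwise take $K=\lfloor c_1L\rfloor\ge c_1L/2$. Then

$$
n^*\ge c\,\rho^{-4}e^{c_1L/2}\log d\ge c\,\rho^{-4}L^4e^{c_1L/4}\log d .
$$

Since $\rho^{-4}L^4=\rho^{-2}s^{-4}$, this bound and (4.2) give the claim. ∎

The obstruction depends neither on the coordinate that $X_1$ and $X_2$ share nor on the constant $1/4$ in Defn. 2.3.

**Proposition 4.7.**

(a) Thm. 4.6 remains true if all entries of all mechanisms must be at least $1/500$.

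(b) If $1/4$ is replaced by $1$ in Defn. 2.3, then $n^*=\infty$ whenever $m\le c\sqrt\rho/\varepsilon$.

## 5 Causal discovery via the Co-Shift Score (CSS)

In the true graph, two adjacent conditionals change together with probability $O(\rho^2)$. Across a reversed edge they do so with probability at least of order $\rho$. We detect this gap without deciding which individual environments have changed. In this section $\rho\le2^{-15}$, $\varepsilon\le1$, $m\ge4$ and $\ell=\lfloor m/2\rfloor\ge m/3$.

**The CSS estimand.** Fix two environments and a conditional of $X_j$ given $\mathbf Z$. Draw independent fair signs $\omega(x,z)$. From a sample $X$ of the first environment and a sample $X'$ of the second, generate a random sign with conditional mean

$$
\tfrac14\,\mathbb 1[\mathbf Z=\mathbf Z']\,\big(\omega(X_j,\mathbf Z)-\omega(X'_j,\mathbf Z')\big).
$$

Repeat this on $\ell$ disjoint sample pairs. Given the environments and $\omega$, the resulting signs $\zeta_1,\dots,\zeta_\ell$ are i.i.d. with mean

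$$
t=\tfrac14\sum_{x,z}\omega(x,z)\,r(x,z)\in[-\tfrac12,\tfrac12].
$$

We have $\mathbb E_\omega t^2=\Delta_{j,\mathbf Z}^2/16$ and $\mathbb E_\omega t^4\le3(\mathbb E_\omega t^2)^2$. The Paley–Zygmund inequality therefore gives

$$
\Pr\nolimits_\omega\big[\,|t|\ge\Delta_{j,\mathbf Z}/8\,\big]\ge3/16. \tag{5.1}
$$

A *detector of strength $\gamma$* is a function $F:\{\pm1\}^\ell\to\mathbb R$ whose mean $\varphi(t)=\mathbb E_tF$ satisfies, for $|t|\le\frac12$,

$$
\varphi(0)=0,\qquad0\le\varphi(t)\le1,\qquad\varphi(t)\ge\gamma\ \text{ if }|t|\ge\varepsilon/8 .
$$

Let $X_i$ and $X_j$ be adjacent in $G$. Apply $F$ to the conditional of $X_i$ given $\mathrm{PA}_i^G$ on the first $\ell$ sample pairs. Apply it to the conditional of $X_j$ given $\mathrm{PA}_j^G$ on the next $\ell$, with fresh randomness. Let $Y_{ij}^G$ be the product of the two values, and define

$$
\mathrm{CSS}(G)=\max_{i,j\text{ adjacent}}\mathbb E\,Y_{ij}^G=\max_{i,j\text{ adjacent}}\mathbb E\,[\varphi(t_i)\varphi(t_j)].
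$$

**Proposition 5.1 (Separation).** Put $g=\gamma^2\rho/128$. Then $\mathrm{CSS}(G^*)\le4\rho^2$, while $\mathrm{CSS}(G)\ge g$ for every other $G\in\mathcal G_{\rm MEC}$. In particular, $\mathrm{CSS}(G^*)\le g/4$ if $\gamma^2\ge2^{11}\rho$.

*Proof.* In $G^*$ we have $t_i=0$ unless $i\in\mathcal I\cup\mathcal I'$. These events are independent across $i$, and each has probability at most $2\rho$.

Any other $G$ reverses some edge $X_i\to X_j$, and $\Pr[A_{ij}]\ge2\rho(1-\rho)\ge\rho$. By Defn. 2.3 and (5.1), $\mathbb E\,Y_{ij}^G\ge\rho\cdot\frac14\cdot(\frac3{16})^2\gamma^2\ge g$. ∎

We use a polynomial detector when $s$ is small and a centered sign test when $s$ is large.

**Lemma 5.2 (Detectors).** The following hold for $|t|\le\frac12$.

(a) For every integer $k\ge1$ with $4k-2\le\ell$, there is a detector of strength $\min(k^2\varepsilon^2/256,\,1/4)$ with $\varphi(t)\le2k^2t^2$ and $\mathbb E_tF^2\le\exp(Ck^2/m)$.

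(b) If $s\ge s_0:=1536\log8$, there is a detector of strength $1/2$ with $\mathbb E_tF^2\le\varphi(t)+2e^{-s/1536}$.

**The CSS estimator.** Split the environments into disjoint pairs, and split the pairs into groups of equal size. Estimate each $\mathbb E\,Y_{ij}^G$ by the median of its group means. Return the DAG in $\mathcal G_{\rm MEC}$ with the smallest estimated score.

**Lemma 5.3.** Suppose that $\mathrm{CSS}(G^*)\le g/4$ and that every $Y=Y_{ij}^G$ satisfies $\mathbb EY^2\le b_1\mathbb EY+b_0$. With a suitable group size, the estimator returns $G^*$ with probability at least $9/10$ from

$$
C(D+\log d)\,(1+b_1/g+b_0/g^2)
$$

environments.

**Theorem 5.4 (Upper bound).** If $m\ge\max(4,\,C\rho^{1/4}/\varepsilon)$, then

$$
n^*\le C(D+\log d)\left[\frac1\rho+\frac1{\rho^2s^4}\exp\Big(\frac{C\sqrt\rho}s-cs\Big)\right].
$$

*Proof.* (i) Suppose $s\le s_0$. Let

$$
y=\max\big(\sqrt m/12,\ 128\rho^{1/4}/\varepsilon\big),\qquad k=\lceil y\rceil .
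$$

The hypothesis on $m$ gives $y\le m/18$. If $k=1$, then $4k-2=2\le\ell$. Otherwise $y>1$ and $4k-2\le6y\le\ell$. So Lemma 5.2(a) applies.

The second term in $y$, together with $\rho\le2^{-15}$, gives $\gamma^2\ge2^{11}\rho$. The first term gives $\gamma\ge cs$, and hence $g\ge c\rho s^2$. Also $k^2/m\le C(1+\sqrt\rho/s)$. The two factors of $Y$ are independent given the environments, so Lemma 5.3 applies with $b_1=0$ and $b_0=C\exp(C\sqrt\rho/s)$. The factor $e^{-cs}$ is bounded below in this case, and the claim follows.

(ii) Suppose $s>s_0$ and use Lemma 5.2(b). Then $\gamma^2\ge2^{11}\rho$ and $g=\rho/512$. With $\alpha_0=2e^{-s/1536}$,

$$
\mathbb EY^2\le\mathbb E[(\varphi(t_i)+\alpha_0)(\varphi(t_j)+\alpha_0)]\le\mathbb EY+3\alpha_0 .
$$

Apply Lemma 5.3 and use $e^{-s/1536}\le Cs^{-4}e^{-s/3072}$. ∎

The exponential factor and the threshold on $m$ both come from the largest shifts.

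**Corollary 5.5 (No large shifts).** Restrict $\mathfrak M$ to models in which $\Delta_j^{G^*}\le\rho^{-1/4}\varepsilon/64$ almost surely for all $j$. For $\rho,\varepsilon\le c$ and all $4\le m\le1/\varepsilon^2$,

$$
\frac{c\log d}{\rho^2m^4\varepsilon^8}\le n^*\le\frac{C(D+\log d)}{\rho^2m^4\varepsilon^8}.
$$

*Proof.* In the models behind (4.2), all coin means have magnitude at most $2u$, so $\Delta_j^{G^*}\le C\varepsilon$. These models lie in the restricted class when $\rho\le c$, which gives the lower bound.

For the upper bound, take $k=\lceil\sqrt m/12\rceil$ in Lemma 5.2(a), so that $\gamma=k^2\varepsilon^2/256\ge cs$. Since $\mathbb E_\omega\varphi(t_j)\le k^2(\Delta_j^{G^*})^2/8$, the proof of Prop. 5.1 gives

$$
\mathrm{CSS}(G^*)\le4\rho^2\big(2^{-15}k^2\varepsilon^2\rho^{-1/2}\big)^2=2^{-28}\rho k^4\varepsilon^4\le g/4 .
$$

Apply Lemma 5.3 with $b_1=0$ and $b_0=C$. ∎

**Computational complexity.** There are at most $(d^22^{D+1})^2$ distinct statistics $Y_{ij}^G$ (Appx. A.7). As with the MSS, the final minimization ranges over $\mathcal G_{\rm MEC}$. We make no claim that it takes polynomial time.

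## 6 Discussion

**Environments and samples are not interchangeable.** In the polynomial regime, doubling $m$ is worth a sixteenfold increase in $n$. Reaching $O(\rho^{-1}\log d)$ environments takes $m$ of order $\varepsilon^{-2}\log(1/\rho)$, and this is also enough. At the other extreme, order $\rho^{1/4}/\varepsilon$ samples identify the graph, although a change of size $\varepsilon$ is then undetectable in any one pair of environments.

**Sparsity has two effects.** With an oracle, rarer shifts only slow learning down. With finite samples they also lower the identifiability threshold, because fewer chance coincidences are available to hide a reversed edge.

**Limitations.** Our bounds are worst-case, and typical models may be much easier. We have not optimized constants, and the constants in the two exponents differ. The upper bound assumes finite ranges, small $\rho$, and known $\rho$, $\varepsilon$ and equivalence class. The distance $\Delta$ gives little weight to rare parent configurations, so $\varepsilon$ may be small when the in-degree is large.

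**Outlook and conclusion.** Sparse independent shifts guarantee recovery of the causal graph only if each environment is large enough, and the required size is of order $\max(1,\rho^{1/4}/\varepsilon)$. Under the almost-sure margin of Prop. 4.7(b), the threshold still scales as $1/\varepsilon$. Its dependence on $\rho$ then lies between $\rho^{1/2}$ and $\rho^{1/4}$, and we leave the exact power open.

## References

[1] R. Perry, J. von Kügelgen, B. Schölkopf. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. *NeurIPS*, 2022.

[2] B. Schölkopf et al. Toward causal representation learning. *Proceedings of the IEEE*, 2021.

[3] A. Ghassami, N. Kiyavash, B. Huang, K. Zhang. Multi-domain causal structure learning in linear systems. *NeurIPS*, 2018.

[4] B. Huang et al. Causal discovery from heterogeneous/nonstationary data. *JMLR*, 2020.

[5] A. Jaber, M. Kocaoglu, K. Shanmugam, E. Bareinboim. Causal discovery from soft interventions with unknown targets: characterization and learning. *NeurIPS*, 2020.

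[6] F. Montagna, F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.

[7] S. Mameche, J. Vreeken, D. Kaltenpoth. Identifying confounding from causal mechanism shifts. *AISTATS*, 2024.

[8] P. Nanavati, J. Vreeken, D. Kaltenpoth. Identifying structural biases from causal mechanism shifts. arXiv:2606.18834, 2026.

[9] S. Guo, V. Tóth, B. Schölkopf, F. Huszár. Causal de Finetti: on the identification of invariant causal structure in exchangeable data. *NeurIPS*, 2023.

[10] P. Reizinger, S. Guo, F. Huszár, B. Schölkopf, W. Brendel. Identifiable exchangeable mechanisms for causal structure and representation learning. *ICLR*, 2025.

[11] D. Geiger, D. Heckerman. A characterization of the Dirichlet distribution through global and local parameter independence. *Annals of Statistics*, 1997.

[12] J. Robins, R. Scheines, P. Spirtes, L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 2003.

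[13] R. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 2020.

[14] F. Schur, N. Pfister, P. Ding, S. Mukherjee, J. Peters. Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254, 2026.

[15] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

[16] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

[17] T. T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

[18] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

[19] S. D. Zhao, T. T. Cai, H. Li. Optimal detection of weak positive latent dependence between two sequences of multiple tests. arXiv:1412.2149, 2014.

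[20] T. T. Cai, X. L. Tan. Optimal estimation of a quadratic functional and detection of simultaneous signals. arXiv:1505.01585, 2015.

[21] E. Ali. Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047, 2026.

[22] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

## Appendix A: Full proofs

We use a classical Bernstein-type inequality. If a polynomial $f$ has degree at most $K$ and $|f|\le1$ on $[-1,1]$, then

$$
|f^{(q)}(t)|\le(7K)^q\qquad\text{for }|t|\le\tfrac12,\ q\ge0. \tag{A.1}
$$

To prove it, note that $f(\sin w)$ is a trigonometric polynomial of degree at most $K$. The maximum principle gives $|f(\sin w)|\le e^{K|\operatorname{Im}w|}$. The derivative of $\arcsin$ has modulus at most $2$ on the disc $|z|\le\frac34$. Hence $|f(z)|\le e^{2K|z-t|}$ for $|z-t|\le\frac14$. For $1\le q\le K$, Cauchy's estimate with radius $q/(4K)$ gives $|f^{(q)}(t)|\le q!\,(4K/q)^qe^{q/2}\le(7K)^q$. The other values of $q$ are trivial.

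### A.1 Proof of Lemma 4.1

By symmetry it suffices to treat $\mathcal M_\to(\mu)$. Asm. 2.1 holds by construction.

Take any of the four conditionals and either of the two coins that parametrize it. That coin is a $\pm1$-valued function $W(x,z)$ of the variable and its conditioning set, and it is independent of the conditioning set. If its means in two environments are $\vartheta$ and $\vartheta'$, then

$$
\sum_{x,z}W(x,z)\,r(x,z)=(\vartheta-\vartheta')\sum_zP(z)P'(z).
$$

Each $P(z)$ is at least $\frac12(\frac38)^2>\frac1{16}$, and there are at most $64$ cells $(x,z)$. By Cauchy–Schwarz,

$$
\Delta_{j,\mathbf Z}\ge|\vartheta-\vartheta'|/128. \tag{A.2}
$$

*Faithfulness.* The variables $X_1$ and $X_2$ are dependent in every environment, because they share the nonconstant coin $W_{11}$. Since $\nu$ has a density, a row that differs between two environments almost surely differs in both entries. By (A.2), its own conditional and both anticausal conditionals then change. These are exactly the changes that d-connection requires.

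*Effect size.* Condition on any $(\mathcal I,\mathcal I')$ in $A_{12}$. Some row is zero in one environment and drawn from $\nu$ in the other. With probability at least $1/2$, both of its entries differ by at least $u$. Then (A.2) makes both anticausal distances at least $\varepsilon$. ∎

### A.2 Proof of Lemma 4.2

Let $f\ne0$ be a polynomial of degree at most $K$. Let $M$ and $M_\Omega$ be the maxima of $|f|$ on $[-R,R]$ and on $\Omega$. Every point of $(-u,u)$ is within distance $u$ of $\Omega$, so (A.1) gives

$$
M\le M_\Omega+7KuM/R\le M_\Omega+M/2 .
$$

Thus $M\le2M_\Omega$. Since $U_a$ has mean zero and $2a\le R/2$, Taylor's theorem and (A.1) give

$$
\Big|\int f\,d(U_a-\delta_0)\Big|\le\tfrac12(2a)^2(7K/R)^2M\le196(Ka/R)^2M_\Omega<\kappa_aM_\Omega. \tag{A.3}
$$

Consider the signed densities on $\Omega$ with $L^1$ norm at most $\kappa_a$. Their vectors of moments of orders $0,\dots,K$ form a convex subset of $\mathbb R^{K+1}$. The supremum of the integral of $f$ against these densities is $\kappa_aM_\Omega$. If the moment vector of $U_a-\delta_0$ lay outside this set, a weakly separating hyperplane would give a nonzero $f$ with $\int f\,d(U_a-\delta_0)\ge\kappa_aM_\Omega$. This contradicts (A.3). ∎

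### A.3 Proof of Proposition 4.3

*Parameters.* Put $R=\frac14\sqrt{K/m}\le\frac14$ and $v=\rho^{1/4}u$. Then

$$
(Ku/R)^2=2^{18}Ks\le2^{-14}\sqrt\rho .
$$

So Lemma 4.2 applies with $a=u$ and with $a=v$, and

$$
\kappa_u\le\sqrt\rho/64,\qquad\kappa_v=\sqrt\rho\,\kappa_u\le\rho/64 .
$$

Set $\beta=\rho/4$, $w=(1-\rho)/(1-\beta)$ and $p=1-w-\beta$. Then $1-\rho\le w\le1$ and $p\le\rho$. Moreover,

$$
p(1-\beta)=\rho-2\beta+\beta^2\ge\rho/2,\qquad4p\kappa_u^2+4\beta\kappa_v\le\frac{\rho^2}{1024}+\frac{\rho^2}{64}\le\beta^2. \tag{A.4}
$$

The measure $|\sigma_u|/(2\kappa_u)+|\sigma_v|/(2\kappa_v)$ has mass at most $1$. Add a multiple of the uniform law on $\Omega$ to obtain a probability law $V$. It has a density, and it satisfies $|\sigma_u|\le2\kappa_uV$ and $|\sigma_v|\le2\kappa_vV$.

*Construction.* Define $\lambda=w\delta_0+pU_u+\beta V$ and

$$
\mu=\lambda\otimes\lambda+pw\big[(U_u-\delta_0)^{\otimes2}-\sigma_u^{\otimes2}\big]+\beta w\big[V\otimes\tau_v+\tau_v\otimes V\big]. \tag{A.5}
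$$

*Admissibility.* Both brackets have total mass zero, so $\mu$ has mass one. When (A.5) is expanded, all terms with exactly one factor $\delta_0$ cancel. Using $w+p=1-\beta$, we obtain

$$
\begin{aligned}
\mu={}&(1-\rho)\,\delta_0\otimes\delta_0+p(1-\beta)\,U_u\otimes U_u\\
&+p\beta\,(U_u\otimes V+V\otimes U_u)+\beta w\,(U_v\otimes V+V\otimes U_v)+\Gamma,
\end{aligned} \tag{A.6}
$$

where

$$
\Gamma=\beta^2\,V\otimes V-pw\,\sigma_u\otimes\sigma_u-\beta w\,(V\otimes\sigma_v+\sigma_v\otimes V).
$$

By (A.4),

$$
\Gamma\ge(\beta^2-4p\kappa_u^2-4\beta\kappa_v)\,V\otimes V\ge0 .
$$

So $\mu$ is a probability law on $[-R,R]^2$. Every term of (A.6) except the first has a density. The second term has mass at least $\rho/2$. Hence $\mu$ is admissible.

*Distance to the product.* Let $x=mR^2=K/16$. Suppose a signed measure $\xi$ on the line has $i$-th moment at most $bR^i$ in magnitude for all $i\ge0$. Then (4.1) gives $\|\xi\|\le be^{x/2}=be^{K/32}$. If its moments of orders $0,\dots,K$ also vanish, then

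$$
\|\xi\|^2\le b^2\sum_{i>K}\frac{x^i}{i!}\le b^2e^{-2K}e^{e^2x}\le b^2e^{-3K/2}.
$$

The moment condition holds with $b=1$ for $V$ and with $b=\kappa_a$ for $\sigma_a$. It holds with $b=\kappa_a$ for $U_a-\delta_0$, whose moments vanish for $i\le1$ and are at most $(2a)^i\le4(a/R)^2R^i$ for $i\ge2$. Hence it holds with $b=2\kappa_a$ for $\tau_a$.

Now write

$$
(U_u-\delta_0)^{\otimes2}-\sigma_u^{\otimes2}=\tau_u\otimes(U_u-\delta_0)+\sigma_u\otimes\tau_u .
$$

By (A.4) and (A.5),

$$
\|\mu-\lambda\otimes\lambda\|\le(4p\kappa_u^2+4\beta\kappa_v)\,e^{K/32-3K/4}\le\rho^2e^{-K/2}.
$$

If $K=m$, then $\|\tau_u\|=\|\tau_v\|=0$ by (4.1), so $\|\mu-\lambda\otimes\lambda\|=0$. ∎

### A.4 Proof of Lemma 4.5

Put $\chi=\|\mu-\lambda\otimes\lambda\|$ and $H^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$. The law $Q_{\lambda\otimes\lambda}$ is at least $\frac14$ times the uniform law, so

$$
H^2(Q_\mu,Q_{\lambda\otimes\lambda})\le\sum\frac{(Q_\mu-Q_{\lambda\otimes\lambda})^2}{Q_{\lambda\otimes\lambda}}\le4\chi^2 .
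$$

Let $Q_\to$ and $Q_\leftarrow$ be the laws of the coin tosses of one environment in the two models. The signs $S$ carry no information. Since $H^2$ is subadditive over products, each of these laws has $H^2$ at most $8\chi^2$ from $Q_\lambda^{\otimes4}$. The triangle inequality gives $H^2(Q_\to,Q_\leftarrow)\le32\chi^2$.

The affinity $B=\sum\sqrt{Q_\to Q_\leftarrow}$ is therefore at least $1-16\chi^2$. Both laws dominate $(1-\rho)^2$ times the uniform law, so also $B\ge(1-\rho)^2\ge\frac14$. It follows that

$$
-\log B\le4(1-B)\le64\min(\rho,\chi^2). \tag{A.7}
$$

By Le Cam's inequality, any test of the direction from $n$ environments has error at least $B^{2n}/4$ under the uniform prior.

Take $N=\lfloor d/2\rfloor$ independent pairs of variables, and orient each uniformly at random. If $d$ is odd, add an isolated coin whose mean has law $(1-\rho)\delta_0+\rho U_u$. The resulting $2^N$ models have the same equivalence class. They lie in $\mathfrak M$ by Lemma 4.1, since conditioning on other components affects neither a conditional nor its d-connection to $E$.

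The posterior on orientations is a product law. So any estimator has average success probability at most

$$
(1-B^{2n}/4)^N\le\exp(-NB^{2n}/4).
$$

For this to reach $9/10$, we need $NB^{2n}/4\le1/9$. Hence $B^{-2n}\ge9N/4\ge3d/4\ge\sqrt d$. Together with (A.7), this proves the lemma. If $\chi=0$, then $B=1$ and no $n$ suffices. ∎

### A.5 Proof of Proposition 4.7

(a) Modify $\mathcal M_\to(\mu)$ in two ways. Multiply the first coordinate of $X_2$ by an independent sign of mean $1/2$, and replace $\theta_{11}$ by $\eta\theta_{11}$, where $0<\eta\le1$. Modify $\mathcal M_\leftarrow(\mu)$ symmetrically. Every value of $(X_1,X_2)$ now has probability at least $\frac18(\frac38)^4>1/500$.

The modified model is faithful. A change in $\theta_{11}$ or $\theta_{21}$ still changes $P(X_2)$, and a change in $\theta_{12}$ or $\theta_{22}$ still changes $P(X_1\mid X_2)$.

It also has effect size at least $\varepsilon$. Given $A_{12}$, the second row is shifted in exactly one of the two environments with probability at least $1/2$. Inequality (A.2) still holds for $W_{21}$ and $W_{22}$. So the probability in Defn. 2.3 is at least $\frac12\cdot\frac12$.

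Suppose an estimator succeeds with $n$ environments on the $2^N$ modified models for every $\eta>0$. Its success probabilities are continuous in $\eta$, so it also succeeds at $\eta=0$. There, under either direction, the first coordinates of $X_1$ and $X_2$ are fair signs with correlation $1/2$, independent of everything else. Such data can be simulated from the unmodified models by overwriting the first coordinates. Hence $n$ obeys the bound proved in Appx. A.4, and Thm. 4.6 follows as before.

(b) Suppose $m\le\sqrt{c_1}\sqrt\rho/\varepsilon$, and put $\varepsilon'=\rho^{-1/4}\varepsilon$. Then $\varepsilon'\le2^{-10}$, and Prop. 4.3 applies with $\varepsilon'$ in place of $\varepsilon$ and $K=m$. By (A.6), both entries of a shifted row almost surely have magnitude at least $v=128\varepsilon$. By (A.2), the probability in Defn. 2.3 equals $1$. The argument of Appx. A.4 gives $n^*=\infty$. ∎

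### A.6 Proof of Lemma 5.2

(a) Let $T_q$ be the Chebyshev polynomial of degree $q$, and set

$$
\varphi(t)=\frac1k\sum_{l=1}^kT_{2l-1}(t)^2 .
$$

This even polynomial has degree $4k-2$. For $t=\sin y$,

$$
\varphi(t)=\frac1k\sum_{l=1}^k\sin^2\big((2l-1)y\big)=\frac12-\frac{\sin4ky}{4k\sin2y}.
$$

So $\varphi(0)=0$ and $0\le\varphi\le1$ on $[-1,1]$. The average of $(2l-1)^2$ over $l\le k$ is $(4k^2-1)/3$, which lies in $[k^2,2k^2]$. Since $|\sin qy|\le q|\sin y|$, we get $\varphi(t)\le2k^2t^2$.

Let $0\le y\le\pi/6$. If $y\le\pi/(4k)$, then $\sin((2l-1)y)\ge\frac2\pi(2l-1)y$, so $\varphi(t)\ge k^2t^2/4$. Otherwise $\sin2y\ge4y/\pi\ge1/k$, so $\varphi(t)\ge1/4$. This gives the stated strength.

Write $\varphi(t)=\sum_qf_qt^q$, and let $e_q$ be the elementary symmetric polynomial of degree $q$ in $\ell$ variables. Define

$$
F(\zeta)=\sum_qf_q\,e_q(\zeta)\Big/\binom\ell q .
$$

This is the unique symmetric multi-affine polynomial with $F(t,\dots,t)=\varphi(t)$. By uniqueness, for every $t$,

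$$
F(\zeta)=\sum_q\frac{\varphi^{(q)}(t)}{q!}\;e_q(\zeta_1-t,\dots,\zeta_\ell-t)\Big/\binom\ell q .
$$

When the signs are i.i.d. with mean $t$, products of the $\zeta_l-t$ over distinct index sets are orthogonal and have second moments at most $1$. Thus $\mathbb E_tF=\varphi(t)$. Using (A.1) and $\binom\ell q\ge\ell^q/(e^qq!)$, we obtain

$$
\mathbb E_tF^2\le\sum_{q\le\ell}\frac{(28k)^{2q}}{q!^2\binom\ell q}\le\exp(784\,e\,k^2/\ell)\le\exp(Ck^2/m).
$$

(b) Let $\bar\zeta$ be the average of the signs, and let $\alpha=\Pr_0[\,|\bar\zeta|\ge\varepsilon/16\,]$. Set

$$
F=\mathbb 1[\,|\bar\zeta|\ge\varepsilon/16\,]-\alpha .
$$

By Hoeffding's inequality, for every $t$,

$$
\Pr\nolimits_t[\,|\bar\zeta-t|\ge\varepsilon/16\,]\le2e^{-\ell\varepsilon^2/512}\le2e^{-s/1536}\le\tfrac14 .
$$

So $\alpha\le2e^{-s/1536}$, and $\varphi(t)\ge1/2$ for $|t|\ge\varepsilon/8$. Clearly $\varphi(0)=0$ and $\varphi\le1$.

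To see that $\varphi\ge0$, put $x=(1+t)/2$. For some integer $h>\ell/2$, the indicator says that a $\mathrm{Bin}(\ell,x)$ variable is at least $h$ or at most $\ell-h$. The derivative of this probability in $x$ is

$$
\ell\binom{\ell-1}{h-1}\big[x^{h-1}(1-x)^{\ell-h}-(1-x)^{h-1}x^{\ell-h}\big],
$$

which is nonnegative for $x\ge1/2$. Since $\varphi$ is even, $\varphi\ge0$.

Finally, $\mathbb E_tF^2=(1-2\alpha)\varphi(t)+\alpha-\alpha^2\le\varphi(t)+\alpha$. ∎

### A.7 Proof of Lemma 5.3

The statistic $Y_{ij}^G$ depends on $G$ only through $\mathrm{PA}_i^G$ and $\mathrm{PA}_j^G$, and we compute it once for each choice of these sets. We first count the choices.

An edge $X_i\to X_j$ is *covered* if $\mathrm{PA}_j=\mathrm{PA}_i\cup\{X_i\}$. Any two Markov equivalent DAGs are connected by a sequence of reversals of covered edges [22]. Call $\{X_j\}\cup\mathrm{PA}_j$ the *family* of $X_j$. After a covered edge is reversed, the new families of $X_i$ and $X_j$ both lie in the old family of $X_j$, and all other families are unchanged. So every family of every $G\in\mathcal G_{\rm MEC}$ is a subset of a family of $G^*$. Hence there are at most $d^22^{D+1}$ pairs $(j,\mathrm{PA}_j^G)$, and at most $T=(d^22^{D+1})^2$ statistics.

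Use groups of $h=\lceil64(b_1/g+b_0/g^2)\rceil$ pairs of environments. Fix a statistic with mean $y\ge0$, and apply Chebyshev's inequality.

- If $y\le g/4$, a group mean is at least $g/2$ with probability at most $16(b_1g/4+b_0)/(hg^2)\le1/4$.
- If $y\ge g$, a group mean is at most $g/2$ with probability at most $4(b_1y+b_0)/(hy^2)\le1/4$.

Use $J$ groups, where $J$ is the least odd integer with $J\ge8\log(10T)$. By Hoeffding's inequality, in either case the median falls on the wrong side of $g/2$ with probability at most $e^{-J/8}\le1/(10T)$.

With probability at least $9/10$, this happens for none of the statistics. The estimated score of $G^*$ is then below $g/2$. By Prop. 5.1, the estimated score of every other DAG in $\mathcal G_{\rm MEC}$ is above $g/2$. The estimator uses $2hJ$ environments, and $J\le C(D+\log d)$. ∎
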